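\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Imp}{\mathit{Imp}_{\C}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\EJR}{\mathrm{agrEJR}_{\C}}
\newcommand{\MeCorA}{\mathrm{MeCorA}_{\C}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Proportionality under Implication Constraints:\\
A Short Proof for Binary Issues and a Counterexample Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

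\begin{document}
\maketitle

\begin{abstract}
We revisit the main result of Chingoma, Grandi and Novaro on constrained public decisions. It asserts that, for $k$-restrictive constraints and feasible ballots, the Greedy MeCorA rule provides agreement-based extended justified representation up to an additive loss of $k-1$.
We show that this is false as stated: the rule fails on two binary issues, and with larger domains there is an instance on which every rule fails.
For binary issues, under the same two hypotheses, we give a short proof of the intended guarantee for a different rule, which maximises a single score. The loss drops to $k/2$, and this is optimal.
For arbitrary domains, again under the same hypotheses, we guarantee a $1/k$ fraction of the proportional share, up to one issue.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the residents of a building vote on a list of repairs. Installing a lift requires rewiring, and a roof terrace requires a new staircase. The residents want a plan that \emph{(i)} respects these dependencies and \emph{(ii)} gives each like-minded group a say in proportion to its size. Since granting one wish may force several other decisions, the second goal can only be met approximately.

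\citet{CGN} measure the dependencies by a parameter $k$. Roughly, a constraint is \emph{$k$-restrictive} if changing one decision forces at most $k-1$ further changes. The theorem that they call their main result reads as follows, in the terminology recalled in Section~\ref{sec:model}.
\begin{quote}
$(\star)$ If $\C$ is $k$-restrictive, $k\geq2$, and all ballots are feasible, then Greedy $\MeCorA$-$(k-1)$ satisfies $\EJR$-$(k-1)$, whatever the domains of the issues.
\end{quote}
In words, a group that forms a $\gamma$-fraction of the voters, agrees on a set $T$ of issues, and can propose a small feasible change, has a member who is satisfied on at least $\gamma|T|-(k-1)$ issues.

We do not prove $(\star)$ as printed, because it is false in two independent ways. The rule can fail even for binary issues (Proposition~\ref{prop:rule}). Moreover, for larger domains the promised outcome need not exist (Proposition~\ref{prop:impossible}), so no change of rule can save the full statement.

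Our main contribution is a short proof of the guarantee in $(\star)$ for all binary instances that meet its hypotheses (Theorem~\ref{thm:main}). The original argument tracks a partition of the voters, budgets, prices and a cap on satisfaction through two nested case distinctions. We instead take an outcome of maximum score and average over the changes that a group could make to it. The proof rests on two elementary lemmas, both proved here, and it improves $k-1$ to the optimal $k/2$. Table~\ref{tab:results} collects our results.

After discussing earlier work in Section~\ref{sec:related}, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:jr} contains the counterexamples, the main proof and a weaker guarantee for arbitrary domains. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The model, the axiom and the constraint class are due to \citet{CGN}, and we know of no later proof or correction of $(\star)$. They also state a guarantee with multiplicative factor $2/(k+1)$ for a local-search version of Proportional Approval Voting (PAV), which we neither use nor reprove. That rule already changes an issue together with the issues it forces, a standard operation on implication graphs \citep{APT}. Other treatments of proportionality for dependent issues use different ballots or axioms \citep{BMPP,MPS,Skowron}.

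Our proof follows the averaging argument for PAV of \citet{Aziz17,Aziz18}, which \citet{SG} and \citet{CGP} carried over to independent issues. The score has three precedents. \citet{FMS} shift the logarithm in the Nash welfare to obtain additive guarantees, \citet{Lu} interpolate harmonic numbers by the digamma function, and the weights $1,\frac13,\frac15,\ldots$ are known to induce Sainte-Lagu\"e apportionment \citep{BLS}. What we add is a version of this score scaled to $k$, and a weighting of the changes that handles all their sizes at once. For arbitrary domains we adapt the greedy method of temporal voting \citep{Bulteau,EOPT}; Greedy MeCorA also starts from a partition into agreeing groups.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Domains & Axiom & Result\\
\midrule
binary & $\EJR$-$(k-1)$ & Greedy $\MeCorA$-$(k-1)$ can fail it (Prop.~\ref{prop:rule})\\
binary & $\EJR$-$(k/2)$ & always satisfiable (Thm.~\ref{thm:main}), in polynomial time (Prop.~\ref{prop:poly})\\
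binary & $\EJR$-$\beta$, $\beta<k/2$ & not always satisfiable (Prop.~\ref{prop:tight})\\
\midrule
arbitrary & $\EJR$-$(k-1)$ & not always satisfiable (Prop.~\ref{prop:impossible})\\
arbitrary & $\frac1k$-$\EJR$-$1$ & always satisfiable (Prop.~\ref{prop:general})\\
\bottomrule
\end{tabular}
\caption{Results for $k$-restrictive constraints and feasible ballots.}
\label{tab:results}
\end{table}

\section{The Model}\label{sec:model}

There are voters $N=\{1,\ldots,n\}$ and issues $\I=\{1,\ldots,m\}$. Issue $t$ has a finite domain $D_t$, and an instance is \emph{binary} if every domain is $\{0,1\}$. Outcomes and ballots are vectors in $D_1\times\cdots\times D_m$, and the \emph{constraint} $\C$ is the non-empty set of feasible ones. Voter $i$ has ballot $\bb_i$. Her \emph{satisfaction} $u_i(\w)$ is the number of issues on which $\w$ coincides with $\bb_i$. We write $\w[S\leftarrow\bb]$ for the vector that follows $\bb$ on $S$ and $\w$ elsewhere.

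\subsection{Proportionality via Justified Representation}

A non-empty group $N'\subseteq N$ is \emph{$T$-agreeing} if its ballots coincide on $T\subseteq\I$. A non-empty set $S\subseteq T$ is a \emph{deviation} of this group from $\w\in\C$ if, for $i\in N'$, the ballot $\bb_i$ differs from $\w$ on every issue of $S$ and $\w[S\leftarrow\bb_i]\in\C$.

\begin{definition}[$\alpha$-$\EJR$-$\beta$]
An outcome $\w\in\C$ provides \emph{$\alpha$-$\EJR$-$\beta$} if every $T$-agreeing group $N'$ that has a deviation $S\subseteq T$ with $|S|\leq|T||N'|/n$ contains a voter $i$ with
\[
u_i(\w)\geq\alpha\cdot\frac{|T||N'|}{n}-\beta .
\]
\end{definition}

\noindent
We allow any real $\beta\geq0$, and drop $\alpha$ when it equals $1$.

\subsection{Constrained Deviations}

Throughout, $\C$ is the set of outcomes that satisfy a set $\Imp$ of implications $(s,d)\to(t,e)$, read as ``if issue $s$ is decided as $d$, then issue $t$ is decided as $e$''. For $\w\in\C$, the directed graph $G_{\w}$ has the issue--decision pairs as vertices. Each implication $(s,d)\to(t,e)$ contributes
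\begin{enumerate}
\item an edge from $(s,d)$ to $(t,e)$, if $w_t\neq e$;
\item edges from $(t,e')$ to $(s,d')$ for all $e'\neq e$ and $d'\neq d$, if $w_s=d$.
\end{enumerate}

\begin{definition}[$k$-restrictive constraints]
Let $k\geq2$ be an integer. The constraint $\C$ is \emph{$k$-restrictive} if, for each $\w\in\C$, the largest number of other vertices reachable from a vertex of $G_{\w}$ is $k-1$.
\end{definition}

\noindent
Our positive results only use ``at most $k-1$'', whereas our counterexamples meet the definition with equality.

\begin{example}\label{ex:block}
A \emph{$k$-block} consists of $k$ binary issues with the implications $(s,1)\to(t,1)$ for all distinct $s,t$ among them. These issues must all receive the same decision. In $G_{\w}$, the $k$ pairs of the block that are false in $\w$ reach one another, and the true ones are isolated. So a disjoint union of $k$-blocks is $k$-restrictive.
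\end{example}

Take $\w,\bb\in\C$, and let $\Delta$ be the set of issues on which they differ. For $s,t\in\Delta$, say that $s$ \emph{forces} $t$ if $\Imp$ contains
\[
(s,b_s)\to(t,b_t)\qquad\text{or}\qquad(t,w_t)\to(s,w_s).
\]
For $p\in\I$, let $R_p$ consist of $p$ and all issues that it forces, directly or through a chain. Note that $R_p\subseteq\Delta$ if $p\in\Delta$, and $R_p=\{p\}$ otherwise.

\begin{lemma}\label{lem:moves}
Let $\C$ be $k$-restrictive, $\w,\bb\in\C$ and $p\in\I$. Then:
\begin{enumerate}
\item[(a)] $\w[R_p\leftarrow\bb]\in\C$;
\item[(b)] $|R_p|\leq k$, and every issue lies in at most $k$ of the sets $R_1,\ldots,R_m$;
\item[(c)] in a binary instance, any $\vv\in\C$ with $v_p=b_p$ coincides with $\bb$ on all of $R_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\w'=\w[R_p\leftarrow\bb]$, and take an implication $(s,d)\to(t,e)$ with $w'_s=d$. If $s\in R_p$, then $b_s=d$ and so $b_t=e$. Either $w_t=e$ too, or $w_s\neq d$ and $s$ forces $t$; in both cases $w'_t=e$. If $s\notin R_p$, then $w_s=d$ and so $w_t=e$. Either $b_t=e$ too, or $b_s\neq d$ and $t$ forces $s$, so that $t\notin R_p$; again $w'_t=e$.

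(b) If $s$ forces $t$, then $G_{\w}$ has an edge from $(s,b_s)$ to $(t,b_t)$. Hence $|R_p|\leq k$. Exchanging $\w$ and $\bb$ reverses the forcing relation, which gives the second bound.

(c) Suppose that $s$ forces $t$ and $v_s=b_s$. An implication $(s,b_s)\to(t,b_t)$ gives $v_t=b_t$ directly. An implication $(t,w_t)\to(s,w_s)$ gives $v_t\neq w_t$, and thus $v_t=b_t$ because the issue is binary. Now follow the chains from $p$.
\end{proof}

\section{Justified Representation with Agreement}\label{sec:jr}

\subsection{Limits of the Original Statement}

We need only three features of Greedy $\MeCorA$-$(k-1)$. It starts from an arbitrary feasible outcome. It partitions the voters into groups $N_j$, each agreeing on some set $T_j$, which alter the outcome by paying for deviations. Finally, it forbids a group any change that would take a member's satisfaction above $|T_j||N_j|/n-(k-1)$.

\begin{proposition}\label{prop:rule}
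Greedy $\MeCorA$-$(k-1)$ can violate $\EJR$-$(k-1)$ on a binary instance with a $2$-restrictive constraint and feasible ballots.
\end{proposition}

\begin{proof}
Take a single $2$-block and a single voter with ballot $(1,1)$, and start from $(0,0)$. The only deviation raises her satisfaction to $2$, while the cap is at most $1$. So the rule returns $(0,0)$. But this deviation has size $2=|\I||N|/n$, so the axiom demands satisfaction at least $2-1=1$.
\end{proof}

\noindent
This defect is particular to the rule. The next one affects every rule.

\begin{proposition}\label{prop:impossible}
There is a non-binary instance with a $k$-restrictive constraint and feasible ballots in which no outcome provides $\EJR$-$(k-1)$.
\end{proposition}

\begin{proof}
Let $q=10^6$, $k=200q$ and $n=10^4$. Each cell $c$ of a $q\times q$ grid carries an issue $x_c$ with domain $\{0,\ldots,100\}$ and a binary issue $y_c$. We impose $(x_c,0)\to(y_{c'},0)$ whenever $c$ and $c'$ share a row or a column. We also add one $k$-block $Z$, so $m=2q^2+k$.

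Outside $Z$, every edge of $G_{\w}$ ends in a vertex $(y_c,0)$ or $(x_c,d)$ with $d\neq0$, and these have no outgoing edges. Each such vertex outside $Z$ that starts an edge has at most $100(2q-1)<k$ out-neighbours. Together with Example~\ref{ex:block}, this shows that the constraint is $k$-restrictive.

Voter $i\leq100$ chooses $i$ on every $x_c$, $1$ on every $y_c$, and $i\bmod2$ on $Z$. The other $9900$ voters choose $0$ everywhere. All these ballots are feasible. Suppose that $\w$ provides $\EJR$-$(k-1)$.

Unless $\w$ is all zero, the $9900$ voters have a deviation of size at most $k\leq0.99m$. They can reset a non-zero $y_c$; if there is none, a non-zero $x_c$; and if there is none, the block. As they agree on all issues, $\w$ has at most
\[
m/100+k-1<3\cdot10^{10}
\]
non-zero decisions. Let $Y$ be the number of issues $y_c$ decided as $1$. Their cells meet at least $\sqrt Y$ rows or at least $\sqrt Y$ columns, and every $x_c$ in those lines is non-zero. Thus $q\sqrt Y<3\cdot10^{10}$, that is, $Y<9\cdot10^8$.

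Fifty of the first hundred voters disagree with $\w$ on $Z$. Let $N'$ be the $25$ of them who are satisfied on the fewest issues $x_c$. Each non-zero $x_c$ satisfies at most one of the fifty, so a member of $N'$ is satisfied on at most $3\cdot10^{10}/25=12\cdot10^8$ of these issues. Her total satisfaction is therefore below $21\cdot10^8$.

However, $N'$ agrees on the set $T$ formed by $Z$ and all the $y_c$, and $|T||N'|/n>25\cdot10^8$. It also has the deviation $Z$, of size $k=2\cdot10^8$. So the axiom demands a member with satisfaction above $23\cdot10^8$, a contradiction.
\end{proof}

\noindent
This instance locates the gap in the original proof, which asserts that a group has about one deviation for every $k$ issues of $T$ on which it loses. At the all-zero outcome, $N'$ loses on all of $T$, yet $Z$ is its only deviation. Changing any $y_c$ forces changes to issues on which its members disagree.

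\subsection{Binary Issues}

We now replace the auction by a score. Put $h=k/2$ and, for $x\geq0$,
\[
f(x)=\sum_{j\geq0}\left(\frac{k}{jk+h}-\frac{k}{jk+h+x}\right).
\]
The series converges, $f(0)=0$, and $f$ is increasing. At multiples of $k$ it takes the Sainte-Lagu\"e values $f(rk)=2(1+\frac13+\cdots+\frac1{2r-1})$.

\begin{definition}[$k$-Sainte-Lagu\"e rule]
Return an outcome $\w\in\C$ that maximises $\Phi(\w)=\sum_{i\in N}f(u_i(\w))$.
\end{definition}

\begin{example}
Take three $2$-blocks. Two voters choose $1$ everywhere and a third chooses $0$ everywhere. Accepting zero, one, two or three blocks gives a score of $\frac{46}{15}$, $\frac{20}{3}$, $\frac{22}{3}$ or $\frac{92}{15}$, respectively. The rule thus accepts two blocks.
\end{example}

\noindent
Apart from monotonicity, the main proof uses just one property of $f$.

\begin{lemma}\label{lem:slope}
For $x\geq0$ and $0<s\leq k$,
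\[
\frac1{x+h}\leq\frac{f(x+s)-f(x)}{s}\leq\frac1{x+s/2}.
\]
\end{lemma}

\begin{proof}
Let $y_j=jk+x+h$ and $z_j=jk+x+s/2$. The middle term equals $\sum_{j\geq0}k/(y_j(y_j+s))$, and
\[
y_j(y_j+k)\geq y_j(y_j+s)\geq(y_j+s/2)^2-h^2=z_j(z_j+k).
\]
The sums of $k/(y_j(y_j+k))$ and of $k/(z_j(z_j+k))$ telescope to $1/y_0$ and $1/z_0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a binary instance in which $\C$ is $k$-restrictive and all ballots are feasible. Let $\w$ be returned by the $k$-Sainte-Lagu\"e rule. Then every $T$-agreeing group $N'$ contains a voter $i$ with
\[
u_i(\w)\geq\frac{|T||N'|}{n}-\frac k2 .
\]
In particular, $\w$ provides $\EJR$-$(k/2)$, and hence $\EJR$-$(k-1)$.
\end{theorem}

\begin{proof}
We may enlarge $T$ to contain every issue on which $N'$ agrees. Let $\bb$ be the ballot of a member of $N'$, and let $u$ be the largest satisfaction in $N'$. Put $L=\{p\in T\mid w_p\neq b_p\}$ and $\ell=|L|$. Since $|T|\leq u+\ell$, it suffices to prove
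\begin{equation}\label{eq:goal}
|N'|(u+\ell)\leq n(u+h).
\end{equation}
This is clear if $\ell\leq h$, so assume $\ell>h$.

For $p\in L$, consider the feasible outcome $\w^p=\w[R_p\leftarrow\bb]$, which changes $s_p=|R_p|\leq k$ decisions. Lemma~\ref{lem:moves}(c), applied to the ballots of $N'$, gives $R_p\subseteq L$. Define the gain of voter $i$ per changed decision, and a positive weight, by
\[
g_{ip}=\frac{f(u_i(\w^p))-f(u_i(\w))}{s_p},\qquad\mu_p=\ell-\frac{s_p}2 .
\]
Let $\bar g_i$ be the average of $g_{ip}$ over $p\in L$ with weights $\mu_p$.

\begin{claim}
Every voter $i$ has $\bar g_i\geq-1/(\ell-h)$.
\end{claim}

\noindent
We must show that the numbers $c_p=\mu_p\bigl(g_{ip}+1/(\ell-h)\bigr)$ have a non-negative sum. Let $r=u_i(\w)$, let $A$ be the set of issues in $L$ on which $i$ agrees with $\w$, and let $a=|A|\leq r$.

If $p\in L\setminus A$, then $i$ agrees with $\bb$ on $p$, and hence on all of $R_p$ by Lemma~\ref{lem:moves}(c). So her satisfaction rises by $s_p$, and $s_p\leq\ell-a$. Lemma~\ref{lem:slope} and the inequality $1/x+1/y\geq4/(x+y)$ give
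\[
c_p\geq\frac{\ell+a}2\left(\frac1{r+h}+\frac1{\ell-h}\right)\geq\frac{2(\ell+a)}{\ell+r}.
\]
If $p\in A$, her satisfaction falls by at most $s=\min(s_p,r)$, so $g_{ip}\geq-1/(r-s/2)$ by Lemma~\ref{lem:slope}. As $\ell-h\leq\mu_p\leq\ell-s/2$, we get
\[
c_p\geq1-\frac{\ell-s/2}{r-s/2}=\frac{r-\ell}{r-s/2}.
\]
If $r\geq\ell$, no $c_p$ is negative. If $r<\ell$, each term in $A$ is at least $-2(\ell-r)/r$, so these terms total at least $-2(\ell-r)$. The other terms total at least $2(\ell^2-a^2)/(\ell+r)\geq2(\ell-r)$. This proves the claim.

A member $i$ of $N'$ gains $s_p$ in satisfaction from every $\w^p$, so $\bar g_i\geq1/(u+h)$ by Lemma~\ref{lem:slope}. Since $\w$ maximises $\Phi$, we have $\sum_{i\in N}g_{ip}\leq0$ for each $p\in L$. Averaging over $p$ yields
\begin{equation}\label{eq:average}
0\geq\sum_{i\in N}\bar g_i\geq\frac{|N'|}{u+h}-\frac{n-|N'|}{\ell-h},
\end{equation}
which rearranges to \eqref{eq:goal}.
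\end{proof}

\noindent
The proof is now complete, and it did not need the group to have a small deviation. The next two results show that the bound is exact and can be reached efficiently.

\begin{proposition}\label{prop:tight}
For each $k\geq2$ there is a binary instance with a $k$-restrictive constraint and feasible ballots in which no outcome provides $\EJR$-$\beta$ for any $\beta<k/2$.
\end{proposition}

\begin{proof}
Take three $k$-blocks and two voters with opposite ballots. In any feasible outcome, one voter has satisfaction at most $k$. Her share is $3k/2$, and she has a deviation of size $k$.
\end{proof}

\begin{proposition}\label{prop:poly}
Under the hypotheses of Theorem~\ref{thm:main}, an outcome with the same guarantee can be computed in polynomial time from $\Imp$, $k$ and the ballots.
\end{proposition}

\begin{proof}
Start from $\w=\bb_1$. Estimate, to within $1/(2m^2)$, the change in $\Phi$ caused by each of the at most $nm$ moves $\w\mapsto\w[R_p\leftarrow\bb_i]$. For this it suffices to truncate the series after $j=4nm^3$, as its $j$-th term is at most $m/j^2$. Make a move whose estimate exceeds $1/m^2$, and repeat until there is none. Lemma~\ref{lem:slope} gives $0\leq\Phi\leq2nm$, so there are at most $4nm^3$ moves.

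At the end, every move gains less than $2/m^2$. The right-hand side of \eqref{eq:average} is then less than $2/m^2$. Multiplying by $(u+h)(\ell-h)\leq(u+\ell)^2/4\leq m^2/4$ gives $|N'|(u+\ell)-n(u+h)<1/2$. This difference is a multiple of $1/2$, so \eqref{eq:goal} still holds.
\end{proof}

\subsection{Arbitrary Domains}

Only part (c) of Lemma~\ref{lem:moves} requires binary issues. Parts (a) and (b) still yield a multiplicative guarantee.

\begin{proposition}\label{prop:general}
For arbitrary domains, if $\C$ is $k$-restrictive and all ballots are feasible, then some outcome provides $\frac1k$-$\EJR$-$1$.
\end{proposition}

\begin{proof}
Partition the voters by repeatedly removing a $T_j$-agreeing group $N_j$ for which $e_j=|T_j||N_j|/n$ is largest. Start from any $\w\in\C$ with all issues unlocked. Serve the groups in non-decreasing order of $|T_j|$, giving $N_j$ exactly $\lfloor e_j/k\rfloor$ turns. Each turn will lock one issue.

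The shares of $N_j$ and of the groups served earlier sum to at most $|T_j|$. So fewer than $|T_j|/k$ issues are locked before any turn of $N_j$. Let $\bb$ be a ballot of this group. By Lemma~\ref{lem:moves}(b), there is a $p\in T_j$ such that $R_p$ contains no locked issue. Replace $\w$ by the feasible outcome $\w[R_p\leftarrow\bb]$ and lock $p$.

Locked decisions never change, so every member of $N_j$ ends with satisfaction at least $\lfloor e_j/k\rfloor$. Given any $T$-agreeing group $N'$, let $N_j$ be the first removed group that meets it. All of $N'$ was still available at that point, so $e_j\geq|T||N'|/n$. Any voter in $N'\cap N_j$ therefore has the required satisfaction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $k$-restrictive constraints and feasible ballots, the guarantee claimed for Greedy MeCorA depends on the domains. With binary issues, it follows from one weighted average once the rule is replaced, and the exact additive loss is $k/2$. With arbitrary domains, no rule achieves it.

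Two questions remain. Our impossibility uses a large $k$ and domains of size $101$, and we do not know what happens for ternary issues. It would also be good to determine the best $\alpha$ for which $\alpha$-$\EJR$-$(k-1)$ is always satisfiable on arbitrary domains. We guarantee $1/k$. The local-search theorem of \citet{CGN} states $2/(k+1)$, but its proof uses the count of deviations discussed after Proposition~\ref{prop:impossible}, and we have not settled that statement.

\end{document}
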